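\documentclass{article}

\usepackage{a4wide}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\E}{\mathrm{E}}
\renewcommand{\P}{\mathrm{P}}
\newcommand{\N}{\mathrm{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\convdist}{\stackrel{\mathrm{d}}{\rightarrow}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Comment}
\newtheorem{example}{Example}

\title{A short proof of almost sure convergence and asymptotic normality
for the generalized Kesten algorithm in several dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We give short, self-contained proofs of Cruz's convergence and asymptotic
normality theorems for a multidimensional version of Kesten's algorithm in
which the step may grow as well as shrink.

The main observation is that a limit of pieces of the trajectory can be
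continued with any small value of the noise that we choose. This replaces the
hitting probability estimates and restarts of the original proof by a
deterministic argument.

The original proof uses two conditions missing from its list of assumptions.
We state them, and show by examples that both theorems are false if either
one is omitted.
\end{abstract}

\section{Introduction and problem statement}

Let $\varphi:\R^n\to\R^n$ be a Borel vector field with $\varphi(x^*)=0$, whose
values are observed with noise. To locate $x^*$, Cruz \cite{cruz} studied the
algorithm
\begin{align}
x_t&=x_{t-1}-\gamma(s_{t-1})\,y_t, \qquad y_t=\varphi(x_{t-1})+\xi_t,
   && t\ge1, \label{algx}\\
s_t&=\bigl(s_{t-1}+u(-y_t^Ty_{t-1})\bigr)^+, && t\ge2, \label{algs}
\end{align}
started from $x_0\in\R^n$ and $s_0,s_1\ge0$. In Kesten's rule \cite{kesten},
$u$ is the indicator of the positive half-line, so the counter $s_t$ never
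decreases. Here $u$ may also take negative values.

We keep the labels B1--B4 of \cite{cruz}.

\medskip\noindent\textbf{Assumptions B1}
\begin{enumerate}
\item The $\xi_t$ are i.i.d., with mean zero and finite covariance $S_\xi$,
and the sequence is independent of $(x_0,s_0,s_1)$. We write
$\F_t=\sigma(x_0,s_0,s_1,\xi_1,\dots,\xi_t)$.
\item The support of $\xi_1$ contains a ball $\{|v|<\Omega\}$, $\Omega>0$.
\end{enumerate}

\noindent\textbf{Assumptions B2}
\begin{enumerate}
\item $\gamma:[0,\infty)\to(0,\infty)$ is nonincreasing.
\item $\int_0^\infty\gamma(s)\,ds=\infty$.
\item $\int_0^\infty\gamma^2(s)\,ds<\infty$.
\end{enumerate}

\noindent\textbf{Assumptions B3}
\begin{enumerate}
\item A twice differentiable $V:\R^n\to[0,\infty)$ and a constant $M>0$
satisfy:
\begin{enumerate}
\item $V(x^*)=0$;
\item $\nabla^2V\le MI$ everywhere;
\item $h(x):=\varphi(x)^T\nabla V(x)>0$ for $x\ne x^*$;
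\item if $0<g<\gamma(0)$, every orbit of $z\mapsto z-g\varphi(z)$ tends to
$x^*$, and $V$ does not increase along it.
\end{enumerate}
\item Put $H(x,g)=h(x)-\frac12Mg\,(|\varphi(x)|^2+\tr S_\xi)$. For some
$R,\beta_0>0$ we have $H(x,\gamma(0))\ge\beta_0$ whenever $|x-x^*|\ge R$.
\end{enumerate}

\noindent\textbf{Assumptions B4}
\begin{enumerate}
\item $u:\R\to\R$ is bounded and nondecreasing, with infimum $u_-$ and
supremum $u_+>0$.
\item $\E_0:=\lim_{\omega\downarrow0}\E_\omega>0$, where
$\E_\omega=\E\,u(X_2^{(\omega)})$ and
\[
X_t^{(\omega)}=\inf_{|a|,|b|\le\omega}\bigl[-(\xi_{t-1}+a)^T(\xi_t+b)\bigr].
\]
\end{enumerate}

\noindent\textbf{Assumptions B5} (tacit in \cite{cruz})
\begin{enumerate}
\item $\inf_{|x-x^*|\ge\epsilon}h(x)>0$ for every $\epsilon>0$.
\item $u(r)>0$ for every $r>0$.
\end{enumerate}

\begin{remark}
Both parts of B5 are used in \cite{cruz}. The choice of $m$ after its formula
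(11) requires B5.1, and its formulas (22)--(23) require B5.2. Neither part can
be deleted: Section~\ref{sec:examples} shows that both theorems below would
then be false.

For continuous $\varphi$, B5.1 follows from B3 by compactness. Condition B5.2
holds for all four rules drawn in Figure~1 of \cite{cruz}. The assumption
$\E|x_0|<\infty$ made there will not be needed.
\end{remark}

\begin{theorem}\label{thm:as}
Under B1--B5, $x_t\to x^*$ almost surely.
\end{theorem}

The limit law requires three further conditions.

\medskip\noindent\textbf{Assumption B3.3}
The eigenvalues of $W=\frac12I-\varphi'(x^*)/\E_0$ have negative real parts.

\smallskip\noindent\textbf{Assumption B3.4}
$\varphi(x)=\varphi'(x^*)(x-x^*)+o(|x-x^*|)$ as $x\to x^*$.

\smallskip\noindent\textbf{Assumption B4.3}
Almost surely, $u$ is continuous at $-\xi_1^T\xi_2$.

\begin{theorem}\label{thm:clt}
Assume B1--B5, B3.3, B3.4 and B4.3, and let $s\gamma(s)\to1$ as $s\to\infty$.
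Then
\[
\sqrt t\,(x_t-x^*)\convdist\N(0,\Sigma),
\]
where $\Sigma$ is positive definite and is the only solution of
\begin{equation}\label{lyap}
W\Sigma+\Sigma W^T=-S_\xi/\E_0^2 .
\end{equation}
\end{theorem}

\begin{remark}
Our B4.3 is weaker than the differentiability of $u$ assumed in \cite{cruz}.
The step $\gamma(s)=1/s$ used there has to be modified near $0$ to satisfy
B2, and $s\gamma(s)\to1$ covers every such modification. We have stated B3.1(d)
and B3.4 as they are used in \cite{cruz}: the monotonicity includes the first
step of the orbit, and the remainder is a small $o$.
\end{remark}

The proofs use only textbook facts, the main ones being listed in
Section~\ref{sec:standard}.

\section{Proof of almost sure convergence}

As in Plakhov and Cruz \cite{pc} and Cruz \cite{cruz}, we show that the
process comes near $x^*$ with a small step, and that it then has a fair chance
of staying there; compare the attainability argument of Bena\"im
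\cite{benaim}. We take from \cite{cruz} the drift inequality, the comparison
with $u(X_t^{(\omega)})$, and the idea of raising the counter by alternating
moves.

The main simplification is in Lemmas~\ref{lem:extend} and~\ref{lem:reach}.
They work with limits of pieces of the trajectory, so no error tolerances and
no uniform lower bounds on probabilities are needed. That limit sets are
invariant under admissible perturbations is a familiar principle in random
dynamics; see \cite{araujo,blmz} for related statements.

From now on $x^*=0$, $\gamma_t=\gamma(s_t)$ and $V_t=V(x_t)$. Conditioning on
$(x_0,s_0,s_1)$, we may assume in both theorems that these values are not
random. By B3.1(b),
\begin{equation}\label{taylor}
V(x+d)\le V(x)+d^T\nabla V(x)+\tfrac12M|d|^2 .
\end{equation}
By B3.1(d) and the continuity of $V$,
\begin{equation}\label{mono}
V(x-g\varphi(x))\le V(x),\qquad 0\le g\le\gamma(0).
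\end{equation}

\begin{lemma}\label{lem:V}
The sets $\{V\le a\}$ are compact and shrink to $\{0\}$ as $a\downarrow0$.
The field $\varphi$ is bounded on bounded sets and continuous at $0$.
\end{lemma}

\begin{proof}
We use a standard penalization argument (compare \cite{clw}). Let
$c=\sqrt{M\gamma(0)\beta_0}$. Completing the square gives
$H(z,\gamma(0))\le|\nabla V(z)|^2/(2M\gamma(0))$, so $|\nabla V(z)|>c$ for
$|z|\ge R$. Given $x$, let $z$ minimize $V(z)+c|z-x|$. Then
$|\nabla V(z)|\le c$, hence $|z|<R$ and $V(x)\ge c|z-x|\ge c(|x|-R)$. This
proves compactness. A zero of $V$ is a critical point, so by B3.1(c) the sets
intersect in $\{0\}$. The claims on $\varphi$ follow because
$x-\gamma(0)\varphi(x)\in\{V\le V(x)\}$.
\end{proof}

Let $C=\frac12M(\sup_{|x|\le R}|\varphi(x)|^2+\tr S_\xi)$ and
$H_t=H(x_t,\gamma_t)$. Then
\begin{equation}\label{H}
H_t\ge\beta_0\ \text{ if }|x_t|\ge R,\qquad
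H_t\ge h(x_t)-C\gamma_t\ \text{ if }|x_t|<R,
\end{equation}
and \eqref{taylor} gives
\begin{equation}\label{drift}
\E[V_{t+1}\mid\F_t]\le V_t-\gamma_tH_t\le V_t+C\gamma_t^2 .
\end{equation}
In particular every $V_t$ is integrable.

\begin{lemma}\label{lem:return}
Almost surely there is a sequence of times $t\to\infty$ along which either
\textup{(i)} $x_t\to0$ and $s_t\to\infty$, or
\textup{(ii)} $(x_t,s_t)$ has a finite limit.
\end{lemma}

\begin{proof}
Fix $T\ge1$ and $\delta>0$, and let $\tau=\inf\{t\ge T:H_t\le\delta\}$.
Summing \eqref{drift} gives
$\delta\,\E\sum_{T\le t<\tau}\gamma_t\le\E V_T$. But $\sum\gamma_t=\infty$ by
B2, since $s_t\le s_1+tu_+$ for $t\ge1$. Hence $\tau<\infty$ almost surely,
and so $\liminf H_t\le0$ almost surely.

By \eqref{H}, along some sequence of times $|x_t|<R$ and
$h(x_t)\le C\gamma_t+o(1)$. If $s_t\to\infty$ along it, then $h(x_t)\to0$ and
B5.1 gives (i). Otherwise a bounded subsequence gives (ii).
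\end{proof}

Call a finite sequence $(p_0,\sigma_0),\dots,(p_k,\sigma_k)$ in
$\R^n\times[0,\infty)$ a \emph{limit path} if it is the limit of
\[
(x_{t-k},s_{t-k}),\dots,(x_t,s_t)
\]
along some sequence of times $t\to\infty$. Each of its terms is a limit point
of $(x_t,s_t)$, and a finite limit point is a limit path with $k=0$.

\begin{lemma}\label{lem:extend}
Almost surely, every limit path $(p_0,\sigma_0),\dots,(p_k,\sigma_k)$ has the
following property. There are $g$ and $w$ with
\[
\gamma(\sigma_k+1)\le g\le\gamma(0),\qquad V(w)\le V(p_k),
\]
such that for every $p$ with $|p-w|<g\Omega$, appending $(p,\sigma)$ gives a
limit path for some $\sigma\le\sigma_k+u_+$.
\end{lemma}

\begin{proof}
Write $x_{t+1}=w_t-\gamma_t\xi_{t+1}$ with $w_t=x_t-\gamma_t\varphi(x_t)$, and
consider the $\F_t$-measurable vector
\[
Y_t=(x_{t-k},s_{t-k},\dots,x_t,s_t,\gamma_t,w_t).
\]
Let $D$ be an open ball in the space of $Y_t$, and let $D'$ be an open ball in
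$\{|v|<\Omega\}$. The probability $\P(\xi_{t+1}\in D'\mid\F_t)$ is a positive
constant. So by Theorem~\ref{thm:levy}(a), almost surely, if $Y_t\in D$
infinitely often then $(Y_t,\xi_{t+1})\in D\times D'$ infinitely often.
Outside one null set this holds for all $k$ and all balls with rational centre
and radius. Consequently:
\begin{quote}
if $Y$ is a limit point of $Y_t$ and $|v|<\Omega$, then $(Y,v)$ is a limit
point of $(Y_t,\xi_{t+1})$.
\end{quote}

Along the times that define the given path, eventually
$\gamma(\sigma_k+1)\le\gamma_t\le\gamma(0)$, and $V(w_t)\le V_t$ by
\eqref{mono}. By compactness, $Y_t$ has a limit point
$Y=(p_0,\sigma_0,\dots,p_k,\sigma_k,g,w)$ with $g,w$ as stated. Take
$v=(w-p)/g$. Along times at which $(Y_t,\xi_{t+1})\to(Y,v)$ we have
$x_{t+1}\to p$. Since $0\le s_{t+1}\le s_t+u_+$, a further subsequence
provides $\sigma$.
\end{proof}

\begin{lemma}\label{lem:reach}
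Almost surely, $x_t\to0$ and $s_t\to\infty$ along some sequence of times.
\end{lemma}

\begin{proof}
Fix an outcome for which Lemmas~\ref{lem:return} and~\ref{lem:extend} hold,
and suppose that there is no such sequence. Then $(x_t,s_t)$ has a finite
limit point $(p_0,\sigma_0)$, and there is $L>0$ such that
\begin{equation}\label{cap}
\sigma\le L\quad\text{for every limit point $(p,\sigma)$ with $|p|\le1/L$.}
\end{equation}

\emph{First we steer to the origin.} Choose $\lambda>0$ with
$\lambda M\gamma(0)\le1$ and $\lambda|\nabla V|<\Omega$ on the compact set
$\{V\le V(p_0)\}$. Apply Lemma~\ref{lem:extend} repeatedly. When it offers
$(g,w)=(g_k,z_k)$, choose $p_{k+1}=z_k-\lambda g_k\nabla V(z_k)$. By
\eqref{taylor} and $V(z_k)\le V(p_k)$,
\[
V(p_{k+1})\le V(p_k)-\tfrac12\lambda g_k|\nabla V(z_k)|^2 .
\]
By induction all $p_k$ and $z_k$ lie in $\{V\le V(p_0)\}$, so each choice is
allowed. Now $\sum g_k|\nabla V(z_k)|^2<\infty$, while
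$\sum g_k\ge\sum\gamma(\sigma_0+1+ku_+)=\infty$. Thus $\nabla V(z_k)\to0$
along a subsequence. As $0$ is the only critical point of $V$, we have
$z_k\to0$ and $p_{k+1}\to0$ along it. Limit points form a closed set, so by
\eqref{cap} some $(0,\sigma)$ is a limit point.

\emph{Then we move back and forth.} By Lemma~\ref{lem:V} there is $q\ne0$
such that $K=\{V\le V(q)\}$ has diameter less than both $1/L$ and
$\gamma(L+1)\Omega$. If a limit path ends at position $0$ or $q$, then by
\eqref{cap}, Lemma~\ref{lem:extend} offers $g\ge\gamma(L+1)$ and $w\in K$. So
both $0$ and $q$ are allowed as the next position. Hence for every $k\ge2$
there is a limit path whose $k+1$ positions are $0,q,0,q,\dots$.

On pieces of the trajectory converging to this path, the scalar products of
consecutive increments $x_t-x_{t-1}=-\gamma_{t-1}y_t$ tend to $-|q|^2$.
Eventually, then, $-y_t^Ty_{t-1}\ge r:=|q|^2/(2\gamma(0)^2)$ at the last $k-1$
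times of each piece. By \eqref{algs}, the final counter of the path is at
least $(k-1)u(r)$. Since $u(r)>0$, this contradicts \eqref{cap} for large $k$.
\end{proof}

\begin{lemma}\label{lem:stay}
For every small $\epsilon>0$ there is $\eta$ such that, for all $T\ge1$,
\[
\P(V_t<\epsilon\text{ for all }t\ge T\mid\F_T)\ge\tfrac14
\quad\text{on the event }\{V_T\le\epsilon/4,\ s_T\ge\eta\}.
\]
\end{lemma}

\begin{proof}
Fix $\omega,\mu>0$ with $\E_\omega>\mu$, and let $\epsilon$ be so small that
$|\varphi|\le\omega$ on $\{V<\epsilon\}$. By Lemma~\ref{lem:slln}, for $N>0$
large enough the event
\[
G=\Bigl\{u_-+\sum_{j=2}^ku(X_{T+j}^{(\omega)})\ge\mu k-N
\ \text{ for all }k\ge1\Bigr\}
\]
has probability at least $3/4$. This probability does not depend on $T$, and
$G$ is independent of $\F_T$. Put $r_k=C\sum_{j\ge k}\gamma^2(L+\mu j)$, and
use B2 to choose $L>0$ with $r_0\le\epsilon/4$. Let $\eta=L+N$ and
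\[
\tau=\inf\{k\ge0:\ V_{T+k}\ge\epsilon\ \text{ or }\ s_{T+k}<L+\mu k\}.
\]
We work on $\{V_T\le\epsilon/4,\ s_T\ge\eta\}$, where $\tau\ge1$.

For $k<\tau$ we have $C\gamma_{T+k}^2\le r_k-r_{k+1}$. So by \eqref{drift},
$V_{T+k}+r_k$ stopped at $\tau$ is a nonnegative supermartingale (the device
of \cite{rs}). It starts at a value at most $\epsilon/2$. By
Theorem~\ref{thm:ville},
\[
\P(\tau<\infty,\ V_{T+\tau}\ge\epsilon\mid\F_T)\le\tfrac12 .
\]
For $k<\tau$ we also have $|\varphi(x_{T+k})|\le\omega$. Hence on
$G\cap\{\tau<\infty\}$,
\[
s_{T+\tau}\ge s_T+u_-+\sum_{j=2}^{\tau}u(X_{T+j}^{(\omega)})\ge L+\mu\tau,
\]
which forces $V_{T+\tau}\ge\epsilon$. Therefore
$\P(\tau<\infty\mid\F_T)\le\frac12+\frac14$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:as}]
For small $\epsilon>0$, let $A$ be the event that $V_t<\epsilon$ for all large
$t$. By Lemmas~\ref{lem:reach} and~\ref{lem:stay}, almost surely
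$\P(A\mid\F_T)\ge1/4$ for infinitely many $T$. Since
$\P(A\mid\F_T)\to\mathbf 1_A$ by Theorem~\ref{thm:levy}(b), $\P(A)=1$. Thus
$V_t\to0$ almost surely, and $x_t\to0$ by Lemma~\ref{lem:V}.
\end{proof}

\section{Proof of asymptotic normality}

Following Delyon and Juditsky \cite{dj} and Cruz \cite{cruz}, we first find
the asymptotic size of the step. In \cite{cruz} the process is then compared
with a linear Robbins--Monro process, whose limit law is quoted. We use instead
the characteristic function recursion of Fabian \cite{fabian}; see also
Renlund \cite[Theorem~1]{renlund}. In coordinates where $\Sigma=I$ it applies
directly to the recursion with random coefficients.

\begin{lemma}\label{lem:step}
Under the assumptions of Theorem~\ref{thm:clt}, $t\gamma_t\to1/\E_0$ almost
surely.
\end{lemma}

\begin{proof}
Define $\bar X_t^{(\omega)}$ like $X_t^{(\omega)}$, with a supremum in place
of the infimum. By Theorem~\ref{thm:as}, $\varphi(x_t)\to0$. So for each
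$\omega>0$, eventually
\[
u(X_t^{(\omega)})\le u(-y_t^Ty_{t-1})\le u(\bar X_t^{(\omega)}).
\]
By B4.3 and bounded convergence, the means of both outer terms tend to
$\E\,u(-\xi_1^T\xi_2)=\E_0$ as $\omega\downarrow0$. Lemma~\ref{lem:slln} now
gives $\sum_{j=2}^tu(-y_j^Ty_{j-1})=\E_0t+o(t)$. As $s_t$ is at least this
sum, $s_t\to\infty$, and the positive part in \eqref{algs} acts only finitely
often. Hence $s_t/t\to\E_0$, and $s\gamma(s)\to1$ finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:clt}]
By B1.2, $S_\xi$ is positive definite, so Theorem~\ref{thm:lyap} gives the
claims on $\Sigma$. Write $\varphi(x_t)=A_tx_t$ with
\[
A_t=\varphi'(0)+\bigl(\varphi(x_t)-\varphi'(0)x_t\bigr)x_t^T/|x_t|^2,
\]
omitting the last term if $x_t=0$. By B3.4 and Theorem~\ref{thm:as},
$A_t\to\varphi'(0)$ almost surely. Put $Z_t=\sqrt t\,\Sigma^{-1/2}x_t$ and
$\zeta_t=-\Sigma^{-1/2}\xi_t/\E_0$. Then \eqref{algx} becomes
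\begin{equation}\label{Z}
Z_{t+1}=\Bigl(I-\frac{B_t}{t}\Bigr)Z_t+\frac{b_t}{\sqrt t}\,\zeta_{t+1},
\end{equation}
where
\[
I-\frac{B_t}{t}=\sqrt{1+1/t}\;\Sigma^{-1/2}(I-\gamma_tA_t)\Sigma^{1/2},
\qquad b_t=\E_0\gamma_t\sqrt{t(t+1)} .
\]
By Lemma~\ref{lem:step}, $b_t\to1$ and
$B_t\to B:=-\Sigma^{-1/2}W\Sigma^{1/2}$ almost surely. Equation \eqref{lyap}
says that $B+B^T$ is the covariance of $\zeta_t$. The next lemma therefore
completes the proof.
\end{proof}

\begin{lemma}\label{lem:clt}
Let $Z_t,B_t,b_t,\zeta_t$ be adapted and satisfy \eqref{Z}, with $b_t\to1$
and $B_t\to B$ almost surely, where $B$ is not random. Let the $\zeta_{t+1}$
be identically distributed, centred and independent of $\F_t$, with positive
definite covariance $Q=B+B^T$. Then $Z_t\convdist\N(0,I)$.
\end{lemma}

\begin{proof}
Since $|(I-B/t)z|^2=|z|^2-z^TQz/t+|Bz|^2/t^2$, there are $c\in(0,1)$ and $t_0$
with $\|I-B/t\|\le1-2c/t$ for $t\ge t_0$. Replace $(B_t,b_t)$ by $(B,1)$
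whenever $\|B_t-B\|+|b_t-1|>c$, and start \eqref{Z} from $Z_{t_0}=0$. Now
$\|I-B_t/t\|\le1-c/t$. Almost surely there are finitely many replacements.
After the last one, the difference between the old and the new $Z_t$ is
multiplied by $I-B_t/t$ at each step, so it tends to $0$. It thus suffices to
treat the new sequence. For it,
\[
\E|Z_{t+1}|^2\le(1-c/t)\,\E|Z_t|^2+4\tr Q/t,
\]
so $\E|Z_t|^2$ is bounded by Lemma~\ref{lem:chung}.

Let $f_t(\theta)=\E e^{i\theta^TZ_t}$ and $\theta_t=(I-B/t)^T\theta$. Fix
$\rho>0$. Below $|\theta|\le\rho$, and all $o$ terms are nonrandom and uniform
in $\theta$. From $\E e^{iv^T\zeta_{t+1}}=1-\frac12v^TQv+o(|v|^2)$ and
$|b_t|\le2$ we get
\[
\Bigl|\E[e^{i\theta^TZ_{t+1}}\mid\F_t]
 -\Bigl(1-\frac{\theta^TQ\theta}{2t}\Bigr)e^{i\theta_t^TZ_t}\Bigr|
\le\frac{|\theta|}{t}\|B_t-B\|\,|Z_t|
 +\frac{|\theta|^2}{t}\bigl(\|Q\|\,|b_t^2-1|+o(1)\bigr).
\]
By the Cauchy--Schwarz inequality and bounded convergence,
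$\E[\|B_t-B\|\,|Z_t|]\to0$ and $\E|b_t^2-1|\to0$. Hence
\[
f_{t+1}(\theta)=\Bigl(1-\frac{\theta^TQ\theta}{2t}\Bigr)f_t(\theta_t)
 +|\theta|\,o(1/t).
\]
The same relation holds with $f(\theta)=e^{-|\theta|^2/2}$ in place of both
$f_t$ and $f_{t+1}$, because
$|\theta_t|^2=|\theta|^2-\theta^TQ\theta/t+|B^T\theta|^2/t^2$. Put
\[
d_t=\sup_{0<|\theta|\le\rho}\frac{|f_t(\theta)-f(\theta)|}{|\theta|}
\le\E|Z_t|+\rho<\infty .
\]
Subtracting the two relations and using $|\theta_t|\le(1-c/t)|\theta|$ gives
$d_{t+1}\le(1-c/t)d_t+o(1/t)$. By Lemma~\ref{lem:chung}, $d_t\to0$. As $\rho$
is arbitrary, $f_t\to f$ pointwise, which proves the lemma.
\end{proof}

\section{Assumptions B5 cannot be omitted}\label{sec:examples}

This section is not used in the proofs. Each example has $x^*=0$ and satisfies
all assumptions of Theorem~\ref{thm:clt} except one part of B5. In each,
$x_t$ fails to tend to $0$ even in probability.

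\begin{example}[without B5.2]
Let $n=2$, $\varphi(x)=Ax$, $V(x)=\frac12x^TJx$ and $\gamma(s)=1/(100+s)$,
where
\[
A=\begin{pmatrix}-1&-2\\2&3\end{pmatrix},\qquad
J=\begin{pmatrix}7&4\\4&3\end{pmatrix}.
\]
Let $\xi_t$ be uniform on $[-1,1]\times[-\frac12,\frac12]$. Let $u$ be smooth
and nondecreasing, zero on $(-\infty,1.248]$, and with values in $(0,1]$
elsewhere.

Here $h(x)=|x|^2$, $|Ax|^2\le18|x|^2$, and we can take $M=10$. So
$H(x,\gamma(0))\ge|x|^2/10-\tr S_\xi/20$, and
$V(x-gAx)\le V(x)-g|x|^2/10$ for $0<g\le\gamma(0)$. This gives B3.1 and B3.2.
The essential supremum of $-\xi_1^T\xi_2$ is $1.25$, so $0<\E_0\le1$. Both
eigenvalues of $A$ equal $1$, so B3.3 holds. The other assumptions are clear.

Start with $s_0=s_1=0$. By linearity,
$y_{t+1}=(I-\gamma_{t-1}A)y_t+\xi_{t+1}-\xi_t$. If $s_{t-1}=0$ and
$y_t=(a,b)^T$, then
\[
-y_{t+1}^Ty_t\le(2|a|-1.01a^2)+(|b|-0.97b^2)
\le\frac1{1.01}+\frac1{3.88}<1.248 .
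\]
By induction $s_t=0$ for all $t$. Thus $\xi_t=100(x_{t-1}-x_t)-Ax_{t-1}$,
which would tend to $0$ in probability if $x_t$ did.
\end{example}

\begin{example}[without B5.1]
Let $n=1$, $V(x)=x^2/2$, $u\equiv1$, $\gamma(s)=1/(1+s)$, $s_0=0$ and $s_1=1$,
so that $\gamma_t=1/(t+1)$. Let $\xi_t$ have a symmetric law on
$\mathbb Q\cap[-1,1]$ that charges every point of this set. As $e$ is
transcendental, the sets $D_t=(\mathbb Q+e^{-t})\cap(1,18)$, $t=0,1,\dots$,
are disjoint. Put
\[
\varphi(x)=(t+1)(e^{-t}-e^{-t-1})\ \text{ on }D_t,\qquad
\varphi(x)=x\ \text{ elsewhere.}
\]
Then $0<\varphi(x)/x\le1$ for $x\ne0$, and only the convergence in B3.1(d)
needs checking.

An orbit with step $g\in(0,1)$ is monotone and bounded, so $\varphi$ tends to
$0$ along it. If its limit is not $0$, it eventually stays in $\bigcup_tD_t$
and visits infinitely many of the $D_t$. A move from $D_t$, $t\ge1$, to
$D_{t'}$ requires
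\[
g(1-e^{-1})=\frac{1+qe^t-e^{t-t'}}{t+1}\quad\text{for some }q\in\mathbb Q .
\]
By transcendence, $g$ determines the right side as a Laurent polynomial in
$e$ over $\mathbb Q$. This polynomial determines $t$: its constant term is
$1/(t+1)$ if $t'\ne t$, and it is a nonzero monomial of degree $t$ if $t'=t$.
So such a move is possible for at most one $t\ge1$, a contradiction. Hence
B3.1(d) holds.

Start at $x_0=10$. By Kolmogorov's inequality, with probability at least
$1-\pi^2/384$ all the sums $\sum_{j=1}^t\xi_j/j$ lie in $(-8,8)$. On this
event, induction gives $x_t=9+e^{-t}-\sum_{j=1}^t\xi_j/j\in D_t$, so $x_t>1$
for all $t$.
\end{example}

\section{Some standard results}\label{sec:standard}

\begin{theorem}[L\'evy; see \cite{williams}, Chaps.~12 and 14]\label{thm:levy}
Let $(\F_t)$ be a filtration.
\begin{enumerate}
\item[(a)] If $A_t\in\F_t$, then almost surely on
$\{\sum_t\P(A_{t+1}\mid\F_t)=\infty\}$ infinitely many $A_t$ occur.
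\item[(b)] If $A\in\sigma(\bigcup_t\F_t)$, then
$\P(A\mid\F_t)\to\mathbf 1_A$ almost surely.
\end{enumerate}
\end{theorem}

\begin{theorem}[Ville's maximal inequality]\label{thm:ville}
If $(Y_k,\mathcal G_k)_{k\ge0}$ is a nonnegative supermartingale and $a>0$,
then $\P(\sup_kY_k\ge a\mid\mathcal G_0)\le Y_0/a$.
\end{theorem}

\begin{theorem}[Lyapunov; see \cite{lt}, Chaps.~12 and 13]\label{thm:lyap}
If the eigenvalues of a real matrix $W$ have negative real parts and $S$ is
positive definite, then $W\Sigma+\Sigma W^T=-S$ has exactly one solution,
namely the positive definite matrix $\int_0^\infty e^{rW}Se^{rW^T}dr$.
\end{theorem}

\begin{lemma}[Strong law for pairs]\label{lem:slln}
If $F$ is bounded and Borel, then
$t^{-1}\sum_{j=2}^tF(\xi_{j-1},\xi_j)\to\E F(\xi_1,\xi_2)$ almost surely.
\end{lemma}

This is the usual strong law, applied separately to even and to odd $j$.

\begin{lemma}[Chung \cite{chung}]\label{lem:chung}
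Let $c>0$ and $d_t,e_t\ge0$. If $d_{t+1}\le(1-c/t)d_t+e_t/t$ for large $t$,
then $\limsup d_t\le c^{-1}\limsup e_t$.
\end{lemma}

Indeed, if $\ell>c^{-1}\limsup e_t$, then eventually
$(d_{t+1}-\ell)^+\le(1-c/t)(d_t-\ell)^+$, so $(d_t-\ell)^+\to0$.

\end{document}
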